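\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{stmaryrd}
\usepackage{xspace}

\newcommand{\Dlpa}{\ensuremath{\mathsf{DL\text{-}PA}}\xspace}
\newcommand{\DlpaPll}{\ensuremath{\mathsf{DL\text{-}PA}^{\|}}\xspace}
\newcommand{\Pdl}{\ensuremath{\mathsf{PDL}}\xspace}
\newcommand{\Vars}{\mathbb P}
\newcommand{\Rd}{\mathsf{Rd}}
\newcommand{\Wr}{\mathsf{Wr}}
\newcommand{\Val}{\mathsf{V}}
\newcommand{\mm}{\mathsf m}
\newcommand{\nn}{\mathsf n}
\newcommand{\xx}{\mathsf x}
\newcommand{\ee}{\mathsf e}
\newcommand{\ParRel}{\mathsf{Par}}
\newcommand{\pll}{\mathbin{\|}}
\newcommand{\sem}[1]{\mathrel{\llbracket #1 \rrbracket}}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\etest}{{?}\!\!{?}}
\renewcommand{\phi}{\varphi}

\title{A Direct Proof of PSPACE Completeness for Dynamic Logic of Propositional Assignments with Resource Separation}
\author{Claude}
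\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof of PSPACE Completeness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Boudou, Herzig and Troquard showed that model checking and satisfiability remain PSPACE complete when a separating parallel composition is added to dynamic logic of propositional assignments.
We give a short, self-contained proof of their theorem for the whole language.
It uses no translation: we prove a frame lemma and then evaluate the truth conditions recursively.
\end{abstract}

\section{Introduction}

Dynamic Logic of Propositional Assignments \Dlpa \cite{HLMT11,BHT13} is obtained from Propositional Dynamic Logic \Pdl by taking valuations as states and assignments of truth values as atomic programs.
Balbiani, Herzig, Schwarzentruber and Troquard proved that its model checking and satisfiability problems are PSPACE complete \cite{BHST14}.
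Their algorithm follows the truth conditions and handles the Kleene star by the divide-and-conquer method of Savitch \cite{Sav70}.
Herzig, Maris and Vianey obtained the same complexity for an extension with parallel programs \cite{HMV19}.

Boudou, Herzig and Troquard then introduced the logic \DlpaPll, whose states also record which variables may be read and which may be written \cite{BHT21}.
To run two programs in parallel one divides these permissions between them, runs each program on its share, and merges the results.
They proved that model checking and satisfiability for \DlpaPll are PSPACE complete \cite[Theorem~4]{BHT21}.
This is the theorem that we prove again here.

Their upper bound comes from a translation into \Dlpa.
Each parallel composition is simulated by a sequential program that makes fresh copies of the variables, distributes the permissions, stores them, runs the two components, checks the outcome, merges it and erases the copies.
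Eight lemmas lead to the correctness and the polynomial size of the translation, after which the theorem of \cite{BHST14} is applied.

We observe that the simulation can be left out.
The truth condition for parallel composition quantifies over just four intermediate states, and a polynomial space algorithm can try them all.
The proof then has two steps.
\begin{enumerate}
\item
Variables that do not occur in the input can be ignored.
For parallel composition the reason is that they can all be given to the first component.
What remains of a state is three bits per variable of the input.
\item
On such states the truth conditions can be run as a recursive procedure.
When stars are evaluated by repeated squaring, the recursion has quadratic depth and each call needs linear space.
\end{enumerate}
Both steps have precedents.
The statement behind the first is Lemma~1 of \cite{BHT21}, where its proof is only sketched; we prove it in full, in a form that recalls the frame property of separation logic \cite{YO02}.
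The second is the method of \cite{BHST14}, applied to the richer states.
Our contribution is to show that these two steps are enough.
The only result that we use without proof is the PSPACE hardness of deciding the truth of closed quantified boolean formulas \cite{SM73}.

Sections~\ref{sec:models}, \ref{sec:language} and~\ref{sec:semantics} recall the models, the language and the semantics of \DlpaPll, and end with the frame lemma.
Section~\ref{sec:complexity} proves the theorem.
Section~\ref{sec:conclusion} compares the two proofs.

\section{Models and Their Splitting, Merging and Patching}\label{sec:models}

Fix a countably infinite set $\Vars$ of propositional variables.
A \emph{model} $\mm = \tuple{\Rd,\Wr,\Val}$ consists of three subsets of $\Vars$ with $\Wr \subseteq \Rd$: the readable, the writable and the true variables.
Primes and subscripts on $\mm$ carry over to its components.
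The \emph{empty model} is $\ee = \tuple{\emptyset,\emptyset,\emptyset}$.

The semantics of \cite{BHT21} uses the following relations between models.
\begin{itemize}
\item
$\mm \sim \mm'$ (\emph{indistinguishability}) iff $\Rd = \Rd'$, $\Wr = \Wr'$ and $\Val \cap \Rd = \Val' \cap \Rd'$.
\item
$\mm_1$ and $\mm_2$ \emph{share out} $\mm$ iff
$\Wr_1 \cap \Rd_2 = \Wr_2 \cap \Rd_1 = \emptyset$,
$\Rd = \Rd_1 \cup \Rd_2$ and $\Wr = \Wr_1 \cup \Wr_2$.
\item
$\mm \triangleleft (\mm_1,\mm_2)$ (\emph{split}) iff $\mm_1$ and $\mm_2$ share out $\mm$, and $\Val = \Val_1 = \Val_2$.
\item
$(\mm_1,\mm_2) \triangleright \mm$ (\emph{merge}) iff $\mm_1$ and $\mm_2$ share out $\mm$,
$\Val_1 \setminus \Wr = \Val_2 \setminus \Wr$, and
$\Val = (\Val_1 \cap \Wr_1) \cup (\Val_2 \cap \Wr_2) \cup (\Val_1 \cap \Val_2)$.
\end{itemize}
We collect the side conditions of parallel composition in one relation:
\[ \ParRel(\mm,\mm_1,\mm_2,\mm_1',\mm_2',\mm') \]
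holds iff $\mm \triangleleft (\mm_1,\mm_2)$, $(\mm_1',\mm_2') \triangleright \mm'$, and, for $i = 1,2$,
\[ \Rd_i = \Rd_i', \qquad \Wr_i = \Wr_i', \qquad \Val_i \setminus \Wr_i = \Val_i' \setminus \Wr_i' . \]
Every model $\nn = \tuple{\Rd,\Wr,\Val}$ can be split into itself and the model $\nn^\circ = \tuple{\emptyset,\emptyset,\Val}$, which has no permissions.
These two merge back into $\nn$, because $(\Val \cap \Wr) \cup \emptyset \cup \Val = \Val$.
Hence
\begin{equation}\label{eq:idle}
\ParRel(\nn,\nn,\nn^\circ,\nn,\nn^\circ,\nn) .
\end{equation}

Now fix a set $P \subseteq \Vars$; it will be the set of variables of the input formula.
The \emph{patch} $\mm \oplus \nn$ is the model that agrees with $\mm$ on $P$ and with $\nn$ outside $P$.
That is, each of its components is $(A \cap P) \cup (B \setminus P)$, where $A$ and $B$ are the corresponding components of $\mm$ and $\nn$.
Note that
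\begin{equation}\label{eq:undo}
(\mm \oplus \nn) \oplus \mm = \mm .
\end{equation}

\begin{lemma}\label{lem:patch}
If $\sim$ holds of two pairs of models, then it holds of their argumentwise patch.
The same is true of $\ParRel$ and two sextuples.
\end{lemma}
\begin{proof}
Both relations are defined by equations between boolean combinations of components, and such equations can be checked one variable at a time.
The patched tuple agrees with the first tuple at each variable in $P$, and with the second at every other variable.
\qed
\end{proof}

\section{Language}\label{sec:language}

The formulas $\phi$, programs $\pi$ and atomic programs $\alpha$ of \DlpaPll are as follows, for $p \in \Vars$:
\begin{align*}
\phi &::= p \mid \top \mid \lnot\phi \mid \phi \lor \phi \mid \dia{\pi}\phi , \\
\pi &::= \alpha \mid \phi? \mid \phi\etest \mid \pi;\pi \mid \pi \cup \pi \mid \pi^* \mid \pi \pll \pi , \\
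\alpha &::= {+}p \mid {-}p \mid \mathtt r{+}p \mid \mathtt r{-}p \mid \mathtt w{+}p \mid \mathtt w{-}p .
\end{align*}
The atomic programs set or clear the truth value, the readability and the writability of $p$.
Besides the test $\phi?$ of \Pdl there is the \emph{endogenous} test $\phi\etest$, which succeeds when the readable part of the state guarantees $\phi$.

An \emph{expression} is a formula or a program.
It is \emph{over} $P$ if all its variables belong to $P$.
We write $|\phi|$ for the length of $\phi$, and we define the repeated squares of a program by
\[ \pi^{(0)} = \top? \cup \pi , \qquad \pi^{(j+1)} = \pi^{(j)} ; \pi^{(j)} . \]

\section{Semantics}\label{sec:semantics}

Let $\mm = \tuple{\Rd,\Wr,\Val}$.
Then $\mm \models p$ iff $p \in \Val$, the symbols $\top$, $\lnot$ and $\lor$ have their classical meaning, and
\[ \mm \models \dia{\pi}\phi \quad\text{iff}\quad \mm \sem{\pi} \mm' \text{ and } \mm' \models \phi \text{ for some } \mm' . \]
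For atomic $\alpha$, we have $\mm \sem{\alpha} \mm'$ iff $\mm$ meets the precondition below and $\mm'$ is the result.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\alpha & \text{precondition} & \text{result} \\ \hline
{+}p & p \in \Wr & \tuple{\Rd,\ \Wr,\ \Val \cup \{p\}} \\
{-}p & p \in \Wr & \tuple{\Rd,\ \Wr,\ \Val \setminus \{p\}} \\
\mathtt r{+}p & \text{none} & \tuple{\Rd \cup \{p\},\ \Wr,\ \Val} \\
\mathtt r{-}p & \text{none} & \tuple{\Rd \setminus \{p\},\ \Wr \setminus \{p\},\ \Val} \\
\mathtt w{+}p & \text{none} & \tuple{\Rd \cup \{p\},\ \Wr \cup \{p\},\ \Val} \\
\mathtt w{-}p & \text{none} & \tuple{\Rd,\ \Wr \setminus \{p\},\ \Val}
\end{array}
\]
The remaining clauses are:
\[
\begin{array}{l@{\quad}l@{\quad}l}
\mm \sem{\phi?} \mm' & \text{iff} & \mm = \mm' \text{ and } \mm \models \phi ; \\
\mm \sem{\phi\etest} \mm' & \text{iff} & \mm = \mm' \text{ and } \xx \models \phi \text{ for all } \xx \sim \mm ; \\
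\mm \sem{\pi_1;\pi_2} \mm' & \text{iff} & \mm \sem{\pi_1} \xx \text{ and } \xx \sem{\pi_2} \mm' \text{ for some } \xx ; \\
\mm \sem{\pi_1 \cup \pi_2} \mm' & \text{iff} & \mm \sem{\pi_1} \mm' \text{ or } \mm \sem{\pi_2} \mm' ; \\
\mm \sem{\pi^*} \mm' & \text{iff} & \text{a path of zero or more $\pi$-steps leads from $\mm$ to $\mm'$} ; \\
\mm \sem{\pi_1 \pll \pi_2} \mm' & \text{iff} & \mm_1 \sem{\pi_1} \mm_1' \text{ and } \mm_2 \sem{\pi_2} \mm_2' \text{ for some } \mm_1,\mm_2,\mm_1',\mm_2' \\
&& \text{with } \ParRel(\mm,\mm_1,\mm_2,\mm_1',\mm_2',\mm') .
\end{array}
\]
In particular, $\mm \sem{\pi^{(j)}} \mm'$ iff a path of at most $2^j$ $\pi$-steps leads from $\mm$ to $\mm'$.
A formula is \emph{satisfiable} if it is true in some model.

The next lemma says that the part of a model outside $P$, the \emph{frame}, can be replaced at will.

\begin{lemma}[Frame lemma]\label{lem:frame}
For all $\phi$ and $\pi$ over $P$ and all models $\mm$, $\mm'$ and $\nn$:
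\begin{enumerate}
\item[(a)] $\mm \models \phi$ iff $\mm \oplus \nn \models \phi$;
\item[(b)] if $\mm \sem{\pi} \mm'$ then $\mm \oplus \nn \sem{\pi} \mm' \oplus \nn$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on expressions, proving each case for all models at once.

In (a) it suffices to go from left to right.
Indeed, by~\eqref{eq:undo} the converse is the same implication with $\mm \oplus \nn$ and $\mm$ in place of $\mm$ and $\nn$.
Variables and boolean connectives are immediate.
If $\mm \models \dia{\pi}\psi$, take $\mm'$ with $\mm \sem{\pi} \mm'$ and $\mm' \models \psi$.
By induction $\mm \oplus \nn \sem{\pi} \mm' \oplus \nn$ and $\mm' \oplus \nn \models \psi$, so $\mm \oplus \nn \models \dia{\pi}\psi$.

In (b), an atomic program inspects and changes only its own variable, which is in $P$.
The case $\psi?$ follows from (a) for $\psi$.
For sequence, choice and star, apply the induction hypothesis to each step, always with the frame $\nn$.
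Two cases remain.

\emph{Endogenous test.}
Suppose $\mm \sem{\psi\etest} \mm$, and let $\xx \sim \mm \oplus \nn$.
Patching this pair with $\mm \sim \mm$ gives $\xx \oplus \mm \sim \mm$, by Lemma~\ref{lem:patch} and~\eqref{eq:undo}.
So $\xx \oplus \mm \models \psi$, and $\xx \models \psi$ by (a) for $\psi$.
Thus the test succeeds at $\mm \oplus \nn$.

\emph{Parallel composition.}
Suppose $\ParRel(\mm,\mm_1,\mm_2,\mm_1',\mm_2',\mm')$ and $\mm_i \sem{\pi_i} \mm_i'$ for $i = 1,2$.
Patching this sextuple with~\eqref{eq:idle} gives
\[ \ParRel(\mm \oplus \nn,\ \mm_1 \oplus \nn,\ \mm_2 \oplus \nn^\circ,\ \mm_1' \oplus \nn,\ \mm_2' \oplus \nn^\circ,\ \mm' \oplus \nn) . \]
The induction hypothesis, with the frames $\nn$ and $\nn^\circ$ respectively, gives
\[ \mm_1 \oplus \nn \sem{\pi_1} \mm_1' \oplus \nn
\qquad\text{and}\qquad
\mm_2 \oplus \nn^\circ \sem{\pi_2} \mm_2' \oplus \nn^\circ . \]
Hence $\mm \oplus \nn \sem{\pi_1 \pll \pi_2} \mm' \oplus \nn$.
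\qed
\end{proof}

\section{Complexity via Direct Evaluation}\label{sec:complexity}

The \emph{model checking problem} asks whether $\mm \models \phi$, given $\phi$ and $\mm$.
We take the components of $\mm$ to be given as finite lists.
The proof applies equally to any representation, possibly of infinite models, in which membership in a component can be tested in polynomial space.

Let $P$ be the set of variables of the input formula $\phi$, and let $k = |P|$.
Let $M$ be the set of models whose three components are included in $P$.
An element of $M$ is stored in $3k$ bits, so $|M| \le 2^{3k}$.
The \emph{restriction} of a model $\xx$ is $\xx \oplus \ee$.
It belongs to $M$, and it equals $\xx$ when $\xx \in M$.

\begin{lemma}\label{lem:finite}
For expressions over $P$ and for $\mm,\mm' \in M$:
\begin{enumerate}
\item[(a)]
the clauses for $\dia{\pi}\psi$, $\psi\etest$, $\pi_1;\pi_2$ and $\pi_1 \pll \pi_2$ remain correct when their quantifiers range over $M$ only;
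\item[(b)]
$\mm \sem{\pi^*} \mm'$ iff $\mm \sem{\pi^{(3k)}} \mm'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:frame}, restriction preserves truth, falsity and program steps.
By Lemma~\ref{lem:patch} it preserves $\sim$ and $\ParRel$, since both hold when all arguments are $\ee$.
It also fixes $\mm$ and $\mm'$.
So restricting the witnesses of an existential clause gives witnesses in $M$, and restricting a counterexample to the clause for $\psi\etest$ gives a counterexample in $M$.
This proves (a).

Likewise, restricting a $\pi$-path from $\mm$ to $\mm'$ gives a $\pi$-path from $\mm$ to $\mm'$ inside $M$.
After its cycles are removed it has fewer than $2^{3k}$ steps.
This proves (b) from left to right, and the converse is clear.
\qed
\end{proof}

\begin{lemma}\label{lem:space}
Given $\phi$ and $\mm \in M$, whether $\mm \models \phi$ can be decided in deterministic space $O(|\phi|^3)$.
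\end{lemma}
\begin{proof}
We describe a recursive procedure for the questions ``$\mm \models \psi$?'' and ``$\mm \sem{\pi} \mm'$?'', where $\mm,\mm' \in M$.
\begin{quote}
If the expression is a star $\pi^*$, ask the same question for $\pi^{(3k)}$.
Otherwise evaluate its clause from Section~\ref{sec:semantics}.
Run each quantifier as a loop over $M$.
Check the conditions that mention no subexpression (such as $=$, $\sim$ and $\ParRel$) bit by bit.
Answer the questions about subexpressions by recursive calls, one at a time and in the same space.
\end{quote}

\emph{Depth.}
A call for a star $\pi^*$ passes through $\pi^{(3k)},\dots,\pi^{(0)}$ and then reaches $\pi$ or the trivial program $\top?$.
A call for any other subexpression of $\phi$ passes directly to its immediate subexpressions.
So each level of the syntax tree of $\phi$ accounts for at most $3k+2$ nested calls.
As $k \le |\phi|$, the recursion has depth $O(|\phi|^2)$.
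In particular it terminates, and its answers are correct by Lemma~\ref{lem:finite}.

\emph{Space per call.}
The programs $\pi^{(j)}$ are never written out: we store the position of $\pi$ in $\phi$ and the number $j \le 3k$.
Besides the name of its expression, a call holds at most six elements of $M$, namely two arguments and four loop variables, and a constant number of counters and flags.
This takes $O(|\phi|)$ bits.

The stack therefore takes $O(|\phi|^3)$ bits.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
The model checking problem and the satisfiability problem of \DlpaPll are PSPACE complete.
\end{theorem}
\begin{proof}
\emph{Membership.}
By Lemma~\ref{lem:frame}(a), $\mm \models \phi$ iff $\mm \oplus \ee \models \phi$.
For model checking, compute the restriction $\mm \oplus \ee \in M$ and apply Lemma~\ref{lem:space}.
For satisfiability, apply Lemma~\ref{lem:space} to each element of $M$ in turn.

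\emph{Hardness.}
We adapt the reduction that is used for \Dlpa \cite{HLMT11}.
Let $\theta$ be a quantified boolean formula, written with $\lnot$, $\lor$ and $\exists$.
Obtain $\theta^\dagger$ by replacing every quantifier $\exists p$ by the modality
\[ \dia{\mathtt w{+}p \,;\, ({+}p \cup {-}p)} . \]
From any model with valuation $\Val$, this program leads to exactly two models, whose valuations are $\Val \cup \{p\}$ and $\Val \setminus \{p\}$.
By induction on $\theta$, it follows that $\tuple{\Rd,\Wr,\Val} \models \theta^\dagger$ iff $\Val$ satisfies $\theta$.
So for closed $\theta$, the formula $\theta^\dagger$ holds in every model if $\theta$ is true, and in no model otherwise.
Thus $\theta$ is true iff $\ee \models \theta^\dagger$ iff $\theta^\dagger$ is satisfiable.
The truth of closed quantified boolean formulas is PSPACE hard \cite{SM73}, hence so are both problems.
\qed
\end{proof}

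\section{Discussion and Conclusion}\label{sec:conclusion}

We have proved the PSPACE completeness of \DlpaPll with no restriction on the nesting of stars, tests and parallel compositions.
The proof in \cite{BHT21} has to keep the states of the two components of a parallel program apart inside a single valuation, which is why it needs copies of variables and programs that manage them.
In a recursive procedure these states are local variables, and the call stack keeps them apart.
Of the eight lemmas of \cite{BHT21}, only a counterpart of the first remains.
The upper bound for \Dlpa is not needed as an ingredient either.
It is a special case, because a \Dlpa formula has its usual meaning in a model where all its variables are writable.

We used only three facts about $\ParRel$: it is checked one variable at a time, it has a fixed number of arguments, and it satisfies~\eqref{eq:idle}.
The argument therefore applies unchanged to any other way of splitting and merging that is defined by equations between boolean combinations of components and satisfies~\eqref{eq:idle}.

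The translation of \cite{BHT21} keeps its own interest, since it makes tools for \Dlpa available for \DlpaPll.
That paper also presents an axiomatisation by reduction axioms, which is a separate result that we neither use nor reprove.

\end{document}
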